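# Score-based generative models are robust to score errors that are only weakly small: sharp uncertainty propagation in negative norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness guarantees for score-based generative models (SGMs) require the score error, or its gradient part, to be small in $L^2$. We show that the stochastic sampler needs half a derivative less. Its total variation error is controlled by a data-weighted Besov norm of the score error, of order $-1/2$ and integrability $4$, even when the $L^2$ error is arbitrarily large. The bound has a universal constant and holds for every compactly supported data distribution. It involves no regularity constant of the learned score, covers the Euler sampler, and contains the usual Girsanov–Pinsker bound. We also determine the exact range of exponents: the norm of order $-\gamma$ and integrability $p$ gives robustness if and only if $\gamma\le\min\{1/2,\,1-2/p\}$. For $\gamma>1/2$, scores that converge to the true score can generate any prescribed distribution. The main tool is an uncertainty propagation theorem for general diffusions, which measures the drift error only through its time integrals along the unperturbed process.

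## 1 Introduction

SGMs [2] generate samples by running a diffusion whose drift is a learned score. Mimikos-Stamatopoulos, Zhang and Katsoulakis [1] cast their robustness as a problem of model-form uncertainty quantification (UQ): which neighborhoods of the true score does the Fokker–Planck evolution map to small neighborhoods of the data distribution? Their Wasserstein uncertainty propagation theorem treats $L^2$ neighborhoods, with constants that depend on the Lipschitz norm of the learned score. They attribute robustness to the regularizing effect of the noise. They also point out that this effect has not been used in full, and propose estimates in negative Sobolev norms of the initial error.

For $L^2$ score errors, robustness already follows from Girsanov's theorem [3], which compares entire paths and uses no regularization. If regularization is the mechanism, the sampler should also tolerate errors that make the path laws very different. We ask how weak the norm on the score error can be.

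A linearized calculation suggests that a full derivative can be gained. The correct answer is half a derivative, because an oscillating error creates a ripple in the density and then interacts with that ripple. There is a second difficulty. The error is known only on average under the noised data. The learned process could concentrate where the error is uncontrolled, and the Sobolev embeddings that normally prevent this need integrability exponents that grow with the dimension.

### Contributions

- **Uncertainty propagation without path-space closeness** (Theorem 3.1). We bound the distance between the marginals of two diffusions by the accumulated drift error along the reference process. Girsanov's theorem requires this accumulated error to have one time derivative that is small in $L^2$. Three quarters of a derivative in $L^4$ suffice, in every dimension.
- **Robustness of SGMs in negative norms** (Theorem 3.2, Corollary 3.4). We obtain total variation bounds for the continuous and Euler samplers. The data need not have a density. For the Euler sampler, the learned score need only be measurable.
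- **The exact range of exponents** (Theorem 3.5). The region $\gamma\le\min\{1/2,1-2/p\}$ cannot be enlarged, even for uniform data and smooth gradient errors.

### Related work

The standard analyses of SGMs use Girsanov's theorem [3, 4, 5]. Khelifa, Turner and Venkataramanan [6] replace the $L^2$ error by the $L^2$ norm of its gradient part; see also Dupuis et al. [7]. Giapitzakis, Moitra, Risteski and Rohatgi [8] use an adjoint estimate to reduce the accumulation of $L^2$ errors over time. These bounds, and those of [1], are vacuous for a gradient error with large $L^2$ norm. Theorem 3.2 applies to such errors.

The order $-1/2$ is familiar from SDEs with distributional drift. Flandoli, Issoglio and Russo [9] solve such equations for $\gamma<1/2$ and $p>d/(1-\gamma)$, and Kremp and Perkowski [10] show that the naive notion of solution fails below order $-1/2$. Galeati and Ling [11] prove stability in negative norms when both drifts satisfy dimension-dependent integrability bounds. Gräfner and Perkowski [12] reach the dimension-independent condition $p\ge2/(1-\gamma)$ for divergence-free drifts. Here the error has no structure, the norm is weighted by the data, and neither the exponents nor the constant depend on $d$.

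Several ingredients of our proofs are classical. Lemma A.2 is Bismut's integration by parts [13]. Compensating a displacement over a later time interval also underlies the local error framework of Altschuler and Chewi [14], where errors are evaluated along the approximate process. Our dyadic expansions follow Young integration and Lê's stochastic sewing [15]. The maximal inequality in Lemma A.1 is Rota's argument [16], and the first counterexample uses the stochastic Stokes drift [17].

## 2 Background and notation

Let $\Omega$ be $\mathbb R^d$ or $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, using the Euclidean norm on vectors and the operator norm on matrices. The total variation distance $\mathrm{TV}$ takes values in $[0,1]$. Unless stated otherwise, $C$ is a universal constant.

Let $\pi\in\mathcal P(\Omega)$ have compact support. The size of the support enters none of our constants. The noising process is $Y_s=Y_0+\tilde B_s$, where $Y_0\sim\pi$ and $\tilde B$ is an independent standard Brownian motion. Let $\eta_s$ be the density of $Y_s$ and $\mathbf s(s,\cdot)=\nabla\log\eta_s$ the score. Fix $0<\epsilon<T$ with $\Lambda:=\log(T/\epsilon)\ge1$. On $[\epsilon,T]$ all spatial derivatives of $\mathbf s$ of order at least one are bounded. By time reversal [18], $X_t=Y_{T-t}$ solves

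$$dX_t=\mathbf s(T-t,X_t)\,dt+dB_t,\qquad 0\le t\le T-\epsilon, \tag{2.1}$$

for a Brownian motion $B$.

Fix a parameter $\kappa\ge2$. We consider two samplers. Each starts from a law $m_0$, and $m_g$ denotes its output law.

- The *continuous sampler* solves (2.1) with $\mathbf s$ replaced by $\mathbf s_\theta$. Here $\mathbf s_\theta$ is continuous and uniformly Lipschitz in $x$, with an arbitrary constant. We put $\mu(ds)=ds/s$ on $[\epsilon,T]$.
- The *Euler sampler* cuts $[\epsilon,T]$ into $n=\lceil2\kappa\Lambda\rceil$ intervals of equal logarithmic length, and each of these into $2^J$ equal steps. This gives $T=s_0>\dots>s_N=\epsilon$, with $N=n2^J$ and $h_k=s_k-s_{k+1}$. Step $k$ maps $x$ to a sample of $\mathcal N(x+h_k\mathbf s_\theta(s_k,x),\,h_k\mathrm{Id})$. Here $\mathbf s_\theta$ is any Borel field. We put $\mu=\sum_{k<N}(h_k/s_k)\delta_{s_k}$.

### Weak norms of the score error

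For a vector field $e(s,x)$ and $u\in[0,1]$, define

$$\mathcal M_p(e;u)=\left(\int\Big\|\sqrt s\;\mathbb E\big[e(s,Y_s)\mid Y_{(1-u/\kappa)s}\big]\Big\|_p^p\,\mu(ds)\right)^{1/p},$$

with the usual change for $p=\infty$. Thus $e(s,\cdot)$ is averaged against a Gaussian of variance $us/\kappa$ before its size is measured. By Jensen's inequality, $\mathcal M_p(e;u)$ is nonincreasing in $u$.

We write $\|e\|_{L^p}=\mathcal M_p(e;0)$. In particular, $\|\mathbf s_\theta-\mathbf s\|_{L^2}^2$ is the explicit score matching (ESM) objective. For $\gamma>0$, set

$$\|e\|_{\gamma,p}=\int_0^1u^{\gamma/2}\,\mathcal M_p(e;u)\,\frac{du}{u}. \tag{2.2}$$

This is the heat-semigroup form of the Besov norm $B^{-\gamma}_{p,1}$, weighted by the noised data. It is at most $(2/\gamma)\|e\|_{L^p}$, and it can be smaller by an arbitrary factor. Replacing $\kappa$ by $\kappa'\ge\kappa$ multiplies it by a number between $1$ and $(\kappa'/\kappa)^{\gamma/2}$.

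## 3 Uncertainty quantification for SGMs in weak norms

### 3.1 Model-form uncertainty along the reference process

Consider a reference diffusion on $\Omega$,

$$dX_t=b(t,X_t)\,dt+dB_t,\qquad 0\le t\le S.$$

We assume that $b$ is continuous, with bounded continuous spatial derivatives of every order at least one. These bounds are used only qualitatively.

Let $\mathcal D_0$ be a partition of $[0,S]$ into $n$ closed intervals, with adjacent lengths within a factor $2$ of each other. Let $\mathcal D_j$ be obtained by $j$ rounds of bisection. Fix $J\ge0$, and let $0=t_0<\dots<t_N=S$ be the endpoints of the intervals in $\mathcal D_J$. The perturbed process is

$$d\hat X_t=\hat b(t,\hat X_{t_k},\hat X_t)\,dt+dB_t,\qquad t_k\le t<t_{k+1}.$$

Here $\hat b(t,x,y)$ is Borel. For each $x$, it is Lipschitz in $y$ and bounded at $y=0$, uniformly in $t$. This form covers both samplers of Section 2.

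Choose any Borel vector fields $e_0,\dots,e_{N-1}$. Along the *reference* process, define $\delta$ and $A$ by

$$\hat b(t,X_{t_k},X_t)-b(t,X_t)=e_k(X_{t_k})+\delta_t,\qquad \dot A_t=e_k(X_{t_k})\qquad(t_k\le t<t_{k+1}),$$

with $A_0=0$. The part $\delta$ will be measured in $L^2$. The part $A$ will be measured by

$$\omega_I=|I|^{-1/2}\sup_{t\in I}\|A_t-A_{\min I}\|_p,\qquad a_j=\Big(\sum_{I\in\mathcal D_j}\omega_I^p\Big)^{1/p}.$$

### 3.2 Weak uncertainty propagation theorem

**Theorem 3.1 (Weak uncertainty propagation).** *Let $2<p\le4$ and $1/p+1/q=1/2$. Suppose that*

$$|I|\,\|\nabla b(t,X_t)\|_q\le1\qquad\text{whenever } t\in I\in\mathcal D_0. \tag{3.1}$$

*Then, with a universal constant $C$,*

$$\mathrm{TV}(X_S,\hat X_S)\le\mathrm{TV}(X_0,\hat X_0)+C\left[n^{1/q}\sum_{j=0}^Ja_j+\Big(\mathbb E\int_0^S|\delta_t|^2dt\Big)^{1/2}\right]. \tag{3.2}$$

For example, suppose that $\|\nabla b(t,X_t)\|_4\le L$ and $\|A_t-A_{t'}\|_4\le\varepsilon|t-t'|^\beta$, with $3/4<\beta\le1$. For a uniform partition with $n=\lfloor LS\rfloor+1$, the first term in the bracket is at most $C_\beta S^{\beta-1/2}(1+LS)^{1-\beta}\varepsilon$, uniformly in $J$. At $\beta=1$ this is the Girsanov rate $\sqrt S\varepsilon$.

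### 3.3 Robustness to weakly small score errors

**Theorem 3.2 (Weak ESM bounds).** *Let $2<p\le4$, $\gamma=1-2/p$ and $q=2/\gamma$. Choose $\kappa\ge2$ such that*

$$s\,\|\nabla\mathbf s(s,Y_s)\|_q\le\kappa\qquad(\epsilon\le s\le T). \tag{3.3}$$

*Write $\mathbf s_\theta-\mathbf s=e+e'$ in any way.*

*(i) For the continuous sampler, if $e$ is continuous with at most linear growth, then*

$$\mathrm{TV}(\eta_\epsilon,m_g)\le\underbrace{\mathrm{TV}(\eta_T,m_0)}_{\text{reference measure}}+\underbrace{C\Lambda^{\gamma/2}\|e\|_{\gamma,p}}_{\text{weakly small error}}+\underbrace{C\|e'\|_{L^2}}_{\text{ESM error}}. \tag{3.4}$$

*(ii) For the Euler sampler and any Borel $e$ with $\|e\|_{L^p}<\infty$, the same bound holds with the additional discretization term*

$$C\Lambda^{\gamma}(\kappa/N)^{\gamma/2}\|e\|_{L^p}+C\Lambda\sqrt{d/N}. \tag{3.5}$$

Condition (3.3) places no restriction on the data. For $p=4$, Lemma A.3 shows that $\kappa=d+9$ always works. One can also take $\kappa$ of the order of the metric entropy of the support, and $\kappa=2$ for log-concave data.

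The choice $e=0$ recovers the total variation bound given by Girsanov's theorem, up to a constant. Early stopping is handled as in [1]: on the torus, the Wasserstein-1 distance satisfies $\mathbf d_1(\pi,m_g)\le\sqrt{d\epsilon}+\sqrt d\,\mathrm{TV}(\eta_\epsilon,m_g)$.

**Remark 3.3 (Rounding errors).** Let $\pi=\delta_0$ on $\mathbb R^d$, so that $\mathbf s=-x/s$ and $\kappa=2$. Obtain $\sqrt s\,\mathbf s_\theta$ by rounding each coordinate of $\sqrt s\,\mathbf s$ to the nearest multiple of $w\le1$. The error $e=\mathbf s_\theta-\mathbf s$ is a gradient field, and $\|e\|_{L^2}\asymp w\sqrt{\Lambda d}$.

Each coordinate of $\sqrt s\,e$ is a mean-zero sawtooth of period $w\sqrt s$ and amplitude $w/2$. Hence $\mathcal M_4(e;u)\le C\Lambda^{1/4}w\sqrt d\exp(-u/w^2)$, and the middle term of (3.4) is at most $Cw^{3/2}\sqrt{\Lambda d}$. For fixed $\Lambda$ and $d^{-1/2}\ll w\ll d^{-1/3}$, the ESM error diverges while this term tends to zero. Polynomially many Euler steps make (3.5) small as well.

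### 3.4 Robustness under DSM

The denoising score matching (DSM) objective is

$$J_{\rm DSM}(\mathbf v)=\int s\,\mathbb E|\mathbf v(s,Y_s)+\tilde B_s/s|^2\,\mu(ds).$$

It exceeds its minimum $J^*_{\rm DSM}$ by $\|\mathbf v-\mathbf s\|_{L^2}^2$ [19]. Take $p=4$ and $e=\mathbf s_\theta-\mathbf v$ in (3.4), and split the integral (2.2) at $u$. This gives the following bound.

**Corollary 3.4.** *Let $\kappa$ satisfy (3.3) with $q=4$. For every continuous field $\mathbf v$ of at most linear growth and every $u\in(0,1]$, the continuous sampler satisfies*

$$\mathrm{TV}(\eta_\epsilon,m_g)\le\mathrm{TV}(\eta_T,m_0)+C\sqrt{J_{\rm DSM}(\mathbf v)-J^*_{\rm DSM}}+C\Lambda^{1/4}\Big(\mathcal M_4(\mathbf s_\theta-\mathbf v;u)+u^{1/4}\|\mathbf s_\theta-\mathbf v\|_{L^4}\Big).$$

A network with a poor DSM loss therefore inherits the guarantee of any field that has nearly the same averages at a small scale. The last term does not involve the true score.

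### 3.5 Optimality of the exponents

Call $(\gamma,p)\in(0,\infty)\times[1,\infty]$ *robust* if the following holds for every choice of $\Omega,\pi,\epsilon,T$: for the continuous sampler with $m_0=\eta_T$, convergence $\|\mathbf s_\theta-\mathbf s\|_{\gamma,p}\to0$ implies $\mathrm{TV}(\eta_\epsilon,m_g)\to0$. This notion does not depend on $\kappa$.

**Theorem 3.5 (Exact range).** *The pair $(\gamma,p)$ is robust if and only if*

$$\gamma\le\min\{1/2,\ 1-2/p\}.$$

*More precisely, let $\pi=m_0$ be uniform on $\mathbb T^d$, with $d\ge1$, so that $\mathbf s=0$.*

*(a) If $\gamma>1/2$, then for every $\nu\in\mathcal P(\mathbb T^d)$ there are smooth gradient fields $\mathbf s_\theta$ with $\|\mathbf s_\theta\|_{\gamma,\infty}\to0$ and $\mathbf d_1(m_g,\nu)\to0$.*

*(b) If $1-2/p<\gamma\le1/2$, there are smooth gradient fields $\mathbf s_\theta$ with $\|\mathbf s_\theta\|_{\gamma,p}\to0$ and $\mathrm{TV}(\pi,m_g)\to1$.*

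## 4 Capping the density ratio replaces regularity of the learned score

We first explain the proof of Theorem 3.1 informally.

On an interval $I$, the error displaces the process by $\omega_I$ standard deviations of the noise. Girsanov's theorem charges $\omega_I^2$ for this. The marginal law, however, only acquires a ripple of relative size $\omega_I$, which disappears if the displacement is later undone. What persists is the correlation between the ripple and the error. This correlation acts as a displacement of $\omega_I^2$ standard deviations and costs $\omega_I^4$. That is the origin of the exponent $4$. If $\omega_I=|I|^{\beta-1/2}$, the total cost stays bounded exactly when $\beta\ge3/4$.

To make this rigorous, we must control the ratio of the perturbed density to the reference density, which may be very large in places. We discard mass whenever the ratio exceeds $2$. Along the reference process, the capped ratio has the form $F=1+W-K$, where $W$ is the response to the error and $K$ accounts for the discarded mass. Three estimates then close on one another:

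1. Integration by parts bounds $W$ in terms of the $a_j$ and the $p$-th power variation of $F$.
2. An energy inequality bounds $K$ in terms of the maximum of $W$.
3. These two bounds control the variation of $F$.

## 5 Proofs of main results

### Theorem 3.1

Since $(\hat X_{t_k})$ is a Markov chain, changing its initial law to that of $X_0$ costs at most $\mathrm{TV}(X_0,\hat X_0)$. So assume that the initial laws agree. Let $\varepsilon$ be the bracket in (3.2). We may assume $\varepsilon\le1$.

Let $(\mathcal F_t)$ be the filtration of $(X,B)$. Put

$$\mathcal G_m=\sigma(X_{t_m},\dots,X_{t_N}),\qquad \Pi_m\xi=\mathbb E[\xi\mid X_{t_m}].$$

If $\xi$ is $\mathcal F_{t_m}$-measurable, the Markov property gives $\Pi_m\xi=\mathbb E[\xi\mid\mathcal G_m]$. For a random sequence $U=(U_0,\dots,U_N)$, define

$$[U]_r=\big\|\max_m|U_m|\big\|_r+\sup\Big(\sum_i\mathbb E|U_{m_{i+1}}-U_{m_i}|^r\Big)^{1/r},$$

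where the supremum is over deterministic increasing sequences of indices. We abbreviate $e_k=e_k(X_{t_k})$ and $\Delta_kB=B_{t_{k+1}}-B_{t_k}$.

**Step 1: expansion of one step.** On $[t_k,t_{k+1}]$, let $\mathcal E_t$ be the stochastic exponential of $\int_{t_k}^t(e_k+\delta)\cdot dB$. Let $\sigma$ be the first time it equals $2$. Given the starting point, both drifts are Lipschitz on this step. By Girsanov's theorem, the transition kernel $Q_k$ of $\hat X$ therefore satisfies, for bounded $\psi\ge0$,

$$Q_k\psi(X_{t_k})\ge\mathbb E\big[Z_k\psi(X_{t_{k+1}})\mid\mathcal F_{t_k}\big],\qquad Z_k:=\mathcal E_{t_{k+1}}1_{\sigma>t_{k+1}}\in[0,2]. \tag{5.1}$$

We have $Z_k=1+e_k\cdot\Delta_kB+\rho_k-c_k$, where

$$c_k=2\cdot1_{\sigma\le t_{k+1}},\qquad \rho_k=\int_{t_k}^{t_{k+1}}\big[(\mathcal E_t1_{t<\sigma}-1)e_k+\mathcal E_t1_{t<\sigma}\delta_t\big]\cdot dB_t .$$

Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{t_k}]$, $x=(t_{k+1}-t_k)|e_k|^2$ and $y=\mathbb E_k\int_{t_k}^{t_{k+1}}|\delta_t|^2dt$. By Itô's isometry,

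$$\mathbb E_k(\mathcal E_t1_{t<\sigma}-1)^2=\mathbb E_k(\mathcal E_{t\wedge\sigma}-1)^2\le\min\{1,8(x+y)\}.$$

Since $1\le p/2\le2$, it follows that

$$\mathbb E_k\rho_k^2\le2x\min\{1,8(x+y)\}+8y\le C(x^{p/2}+y).$$

On $\{\sigma\le t_{k+1}\}$ we have $e_k\cdot\Delta_kB+\rho_k=1$. Markov's inequality then gives $\mathbb E_kc_k\le C(x^{p/2}+y)$ as well. The sum over $k$ of $\mathbb Ex^{p/2}$ equals $a_J^p$, so

$$\sum_k\mathbb E(\rho_k^2+c_k)\le C\varepsilon^2. \tag{5.2}$$

**Step 2: the capped density ratio.** Define

$$F_0=1,\qquad F_{k+1}=\min\{2,\ \Pi_{k+1}(F_kZ_k)\}.$$

By (5.1) and induction, $\mathbb E\psi(\hat X_{t_k})\ge\mathbb E[F_k\psi(X_{t_k})]$ for all bounded $\psi\ge0$. Consequently

$$\mathrm{TV}(X_S,\hat X_S)\le\mathbb E(1-F_N)_+. \tag{5.3}$$

The mass discarded at step $k+1$ is $\lambda_{k+1}=\lambda'_{k+1}+\lambda''_{k+1}$, where

$$\lambda'_{k+1}=\big(\Pi_{k+1}(F_kZ_k)-2\big)_+,\qquad\lambda''_{k+1}=\Pi_{k+1}(F_kc_k).$$

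Both are bounded, nonnegative functions of $X_{t_{k+1}}$. By definition,

$$F_{k+1}=\mathbb E\big[F_k(1+e_k\cdot\Delta_kB+\rho_k)\mid\mathcal G_{k+1}\big]-\lambda_{k+1}.$$

Iterating with the tower property gives

$$F_m=1+W_m-K_m,\qquad W_m=\Pi_m\sum_{k<N}F_k(e_k\cdot\Delta_kB+\rho_k),\qquad K_m=\mathbb E\Big[\sum_{k\le m}\lambda_k\,\Big|\,\mathcal G_m\Big]. \tag{5.4}$$

The terms with $k\ge m$ contribute nothing to $W_m$, because their conditional mean given $\mathcal F_{t_m}$ is zero. Set

$$\mathcal V=\sup\sum_i\mathbb E|F_{m_{i+1}}-F_{m_i}|^p,$$

with the supremum again over deterministic increasing sequences. It is finite because $0\le F\le2$.

**Step 3: postponing the error.** For $I\in\mathcal D_j$, let $I^+$ be the next interval of $\mathcal D_j$, and put $I^*=I\cup I^+$. Let $v^I_t=A_t-A_{\min I}$ on $I$. Continue $v^I$ affinely to zero on $I^+$, and set it to zero elsewhere. Write $\Delta_I$ for the increment over $I$, and define

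$$\beta_I=\int_I\dot A_t\cdot dB_t,\qquad \xi_I=\frac{\Delta_IA\cdot\Delta_{I^+}B}{|I^+|},\qquad\chi_I=\int_{I^*}\big(\nabla b(t,X_t)v^I_t\big)\cdot dB_t,\qquad\Theta_I=\xi_I+\chi_I .$$

If $I$ is the last interval of $\mathcal D_j$, take $I^*=I$ and $\xi_I=0$.

For every bounded $\mathcal F_{\min I}$-measurable $\zeta$,

$$\Pi_m\big[\zeta(\beta_I-\Theta_I)\big]=0\qquad\text{if }t_m\notin I^*. \tag{5.5}$$

If $t_m$ lies before $I^*$, this is the martingale property. If it lies after $I^*$, this is Lemma A.2 with $v=\zeta v^I$.

Given $\mathcal F_{\max I}$, the variable $\xi_I$ is a centered Gaussian, so $\|\xi_I\|_p\le C\omega_I$. In the same way, $\|\beta_I\|_p\le C\omega_I$ for $I\in\mathcal D_J$. By (3.1), $\|\nabla b(t,X_t)\|_q\le2^{1-j}/|I|$ on $I^*$. Hölder's inequality gives $\|\chi_I\|_2\le C2^{-j}\omega_I$. Since $\mathcal D_j$ has $n2^j$ elements,

$$\Big(\sum_{I\in\mathcal D_j}\|\xi_I\|_p^p\Big)^{1/p}\le Ca_j,\qquad\Big(\sum_{I\in\mathcal D_j}\|\chi_I\|_2^2\Big)^{1/2}\le C2^{-j}(n2^j)^{1/q}a_j\le Cn^{1/q}a_j. \tag{5.6}$$

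**Step 4: estimate of the response.** Write $F_I=F_k$ when $\min I=t_k$. Let $I'$ and $I''$ be the left and right halves of $I$. Since $F_{I'}=F_I$, telescoping over the levels gives

$$\begin{aligned}\sum_kF_k\,e_k\cdot\Delta_kB={}&\sum_{I\in\mathcal D_J}F_I(\beta_I-\Theta_I)+\sum_{j<J}\sum_{I\in\mathcal D_j}F_I(\Theta_{I'}+\Theta_{I''}-\Theta_I)\\&+\sum_{j<J}\sum_{I\in\mathcal D_j}(F_{I''}-F_I)\Theta_{I''}+\sum_{I\in\mathcal D_0}F_I\Theta_I .\end{aligned} \tag{5.7}$$

Consider a summand indexed by $I$ on the first line. We have $\beta_I=\beta_{I'}+\beta_{I''}$ and $(I')^*\cup(I'')^*\subset I^*$. By (5.5), its image under $\Pi_m$ vanishes unless $t_m\in I^*$. We multiply this image by $1_{t_m\in I^*}$, which does not change it. We then separate the $\chi$ terms from the $\xi$ and $\beta$ terms.

At a given level, each $t_m$ lies in at most three of the intervals $I^*$. Apply both parts of Lemma A.1 and (5.6) at each level, and sum over the levels. The $\xi$ and $\beta$ terms give a sequence $W'$ with $[W']_p\le C\sum_ja_j$. The $\chi$ terms give a sequence whose $[\,\cdot\,]_2$ norm is at most $Cn^{1/q}\sum_ja_j$.

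On the second line of (5.7), the summands at a given level are Itô integrals, and at almost every time at most two of their integrands are nonzero. Thus the squared $L^2$ norm of their sum is at most twice the sum of their squared norms. Because $|F_{I''}-F_I|\le2$ and $q\ge p$,

$$\Big(\sum_{I\in\mathcal D_j}\|F_{I''}-F_I\|_q^q\Big)^{1/q}\le2\mathcal V^{1/q}.$$

This is the step that needs $p\le4$. By Hölder's inequality and (5.6),

$$\Big\|\sum_{I\in\mathcal D_j}(F_{I''}-F_I)\Theta_{I''}\Big\|_2\le C(\mathcal V^{1/q}+n^{1/q})a_{j+1},\qquad\Big\|\sum_{I\in\mathcal D_0}F_I\Theta_I\Big\|_2\le Cn^{1/q}a_0 .$$

Also, $\|\sum_kF_k\rho_k\|_2\le C\varepsilon$ by (5.2). Applying Lemma A.1(a) with $r=2$ to these variables, we conclude that

$$W=W'+W'',\qquad[W']_p^p+[W'']_2^2\le C\mathcal R,\qquad\mathcal R:=\varepsilon^2(1+\mathcal V^{2/q}). \tag{5.8}$$

We also retain the bound $[W']_p\le C\varepsilon$.

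**Step 5: estimate of the discarded mass.** Let $\Sigma=\sum_m\lambda_m$ and $G=(\max_mW_m-1)_+$. Then

$$G\le\big(\max_m|W'_m|-1\big)_++\max_m|W''_m|.$$

Since $(z-1)_+^2\le z^p$ for $z\ge0$, (5.8) gives $\mathbb EG^2\le C\mathcal R$.

By (5.4), $K_m=1+W_m-F_m\le2+G$. When $\lambda'_m>0$ we have $F_m=2$, and then $K_m\le G$. Since $\lambda_m$ is $\mathcal G_m$-measurable,

$$\mathbb E\Sigma^2\le2\,\mathbb E\sum_m\lambda_m\sum_{k\le m}\lambda_k=2\,\mathbb E\sum_m\lambda_mK_m\le2\,\mathbb E[\Sigma G]+4\sum_m\mathbb E\lambda''_m .$$

The last sum is at most $C\varepsilon^2$ by (5.2). As $\Sigma$ is bounded, the Cauchy–Schwarz inequality yields $\mathbb E\Sigma^2\le C\mathcal R$.

Moreover, $K_m=\mathbb E[\Sigma\mid\mathcal G_m]-\sum_{k>m}\lambda_k$ is a reversed martingale minus a monotone sequence. Hence, along any deterministic increasing sequence,

$$\sum_i\mathbb E|K_{m_{i+1}}-K_{m_i}|^2\le4\,\mathbb E\Sigma^2\le C\mathcal R. \tag{5.9}$$

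**Step 6: closing the estimate.** An increment of $F$ is at most $2$ in absolute value. It is also at most three times the largest of the corresponding increments of $W'$, $W''$ and $K$. Therefore

$$|\Delta F|^p\le C\big(|\Delta W'|^p+|\Delta W''|^2+|\Delta K|^2\big).$$

By (5.8) and (5.9), $\mathcal V\le C\varepsilon^2(1+\mathcal V^{2/q})$. Since $\mathcal V<\infty$, $\varepsilon\le1$ and $2/q\le1/2$, we get $\mathcal V\le C$. Thus $\mathcal R\le C\varepsilon^2$. Finally, (5.3) and (5.4) give

$$\mathrm{TV}(X_S,\hat X_S)\le\mathbb E|W'_N|+\mathbb E|W''_N|+\mathbb E\Sigma\le C\varepsilon.\qquad\square$$

### Theorem 3.2

Apply Theorem 3.1 to (2.1), with $S=T-\epsilon$, $t_k=T-s_k$ and $e_k=e(s_k,\cdot)$. Let $\mathcal D_0$ correspond to the $n$ intervals of equal logarithmic length. Since $1/(3\kappa)\le\Lambda/n\le1/(2\kappa)$, such an interval has length $\ell$ satisfying

$$s/(4\kappa)\le\ell\le s/\kappa\qquad\text{for every noise level } s \text{ in it}. \tag{5.10}$$

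Hence (3.3) implies (3.1). In Steps 1 and 2, all norms use the discrete measure $\mu$.

**Step 1: spatial averages control time integrals.** Let $(\mathcal Y_s)$ be the filtration of the noising process. For a step $k$ inside an interval of $\mathcal D_0$ of length $\ell$, put

$$g_k^J=e(s_k,Y_{s_k}),\qquad g_k^i=\mathbb E\big[g_k^J\mid\mathcal Y_{s_k-2^{-i}\ell}\big]\quad(0\le i<J).$$

Let $R_i(t)=\|g_k^i\|_p$ for $t\in[t_k,t_{k+1})$. Then $R_i\le R_{i+1}$.

Fix $t\in I\in\mathcal D_j$. There are weights $0\le w_k\le h_k$, supported on the steps in $I$, such that

$$A_t-A_{\min I}=\sum_kw_kg_k^j+\sum_{i=j}^{J-1}\ \sum_{H\in\mathcal D_i,\,H\subset I}D_H,\qquad D_H=\sum_{k:\,[t_k,t_{k+1}]\subset H}w_k(g_k^{i+1}-g_k^i).$$

Suppose that $H$ corresponds to the noise levels $[s,s+|H|]$. Then $D_H$ is $\mathcal Y_{s+|H|}$-measurable and has mean zero given $\mathcal Y_{s-|H|}$. For each $i$, the even-numbered $H$ and the odd-numbered $H$ therefore each give a martingale difference sequence. Also, $\|D_H\|_p\le2\int_HR_{i+1}$.

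Burkholder's inequality, whose constant for Euclidean vectors does not depend on the dimension, now gives

$$\Big\|\sum_HD_H\Big\|_p\le C\Big(\sum_H\Big(\int_HR_{i+1}\Big)^2\Big)^{1/2}\le C2^{-(i-j)/2}|I|^{1-1/p}\Big(\int_IR_{i+1}^p\Big)^{1/p}.$$

The term $\sum_kw_kg_k^j$ has norm at most $\int_IR_j$. Since $|I|=2^{-j}\ell$ and $1/2-1/p=1/q$,

$$\omega_I\le C\sum_{i=j}^J2^{-(i-j)/p}\,2^{-i/q}\Big(\int_I\ell^{p/q}R_i^p\Big)^{1/p}.$$

Take the $\ell^p$ norm over $I\in\mathcal D_j$ and sum over $j$. Viewing $\ell$ as a function of $t$, we obtain

$$\sum_ja_j\le C\sum_{i=0}^J2^{-i/q}\Big(\int_0^S\ell^{p/q}R_i^p\,dt\Big)^{1/p}.$$

We have $p/q=p/2-1$. By (5.10), the last factor is thus at most $\kappa^{-1/q}\mathcal M_p(e;2^{-i-2})$ for $i<J$, and at most $\kappa^{-1/q}\|e\|_{L^p}$ for $i=J$. Using the monotonicity of $\mathcal M_p$, together with $n\le3\kappa\Lambda$ and $1/q=\gamma/2$, we get

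$$n^{1/q}\sum_ja_j\le C\Lambda^{\gamma/2}\Big(\|e\|_{\gamma,p}+2^{-J\gamma/2}\|e\|_{L^p}\Big). \tag{5.11}$$

**Step 2: the Euler sampler.** For $s=T-t\in(s_{k+1},s_k]$,

$$\delta_t=e'(s_k,Y_{s_k})+\mathbf s(s_k,Y_{s_k})-\mathbf s(s,Y_s).$$

The first term contributes $\|e'\|_{L^2}$. The rest is the usual discretization error, which we estimate as in [4, 5].

Let $\mathcal I(s)=\mathbb E|\mathbf s(s,Y_s)|^2\le d/s$. Since $\mathbf s(s_k,Y_{s_k})=\mathbb E[\mathbf s(s,Y_s)\mid Y_{s_k}]$, the difference of the two scores has second moment $\mathcal I(s)-\mathcal I(s_k)$, and $\mathcal I$ is nonincreasing. By (5.10), $h_k\le(3\Lambda/N)s_{k+1}$. Summation by parts gives

$$\sum_kh_k\big(\mathcal I(s_{k+1})-\mathcal I(s_k)\big)\le\frac{3\Lambda}N\Big(\epsilon\,\mathcal I(\epsilon)+\sum_kh_k\mathcal I(s_k)\Big)\le\frac{6d\Lambda^2}{N}.$$

Combine this with (3.2), (5.11) and $2^{-J}\le3\kappa\Lambda/N$ to obtain (ii).

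**Step 3: the continuous sampler.** Now $J$ is an auxiliary parameter, and

$$\delta_t=e'(s,Y_s)+e(s,Y_s)-e(s_k,Y_{s_k}).$$

Let $J\to\infty$. By continuity and linear growth of $e$, we have $\mathbb E\int|\delta_t|^2dt\to\|e'\|_{L^2}^2$. For each $u$, the discrete version of $\mathcal M_p(e;u)^p$ is a Riemann sum for the continuous version, and it is bounded uniformly in $u$ and $J$. Dominated convergence in (2.2) and (5.11) gives (i). $\square$

### Theorem 3.5

Suppose that $0<\gamma\le\min\{1/2,1-2/p\}$. Put $p_0=\min\{p,4\}$ and $\gamma_0=1-2/p_0\ge\gamma$. Hölder's inequality gives $\|e\|_{\gamma_0,p_0}\le\Lambda^{1/p_0-1/p}\|e\|_{\gamma,p}$. Hence $(\gamma,p)$ is robust, by Theorem 3.2 and Lemma A.3.

The converse follows from (a) and (b). In their proofs we write $e(t,x)=\mathbf s_\theta(T-t,x)$ and $S=T-\epsilon$. Constants may depend on everything except the frequency $k$.

Both constructions use one norm estimate. Suppose that $e=\nabla U$, with $|U|\le M$ and $|e|\le Mk$, and that $e$ vanishes outside a time interval of length $\tau$. The average of $e$ against a Gaussian of variance $us/\kappa$ is then at most $CM\min\{k,u^{-1/2}\}$. Therefore

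$$\|\mathbf s_\theta\|_{\gamma,p}\le CMk^{1-\gamma}\tau^{1/p}\qquad(0<\gamma<1). \tag{5.12}$$

**Proof of (a).** We may assume $\gamma<1$, because the norm decreases in $\gamma$. By a diagonal argument, we may assume that $\nu$ has a smooth positive density.

Put $\nu_t=1+(t/S)(\nu-1)$, and solve $\Delta f_t=\frac12\Delta\nu_t-\partial_t\nu_t$ on the torus. For a large constant $c$, every component of

$$V=\big(\nabla f_t+c\,(1,\dots,1)\big)/\nu_t$$

is positive. Moreover, $\partial_t\nu_t=\frac12\Delta\nu_t-\operatorname{div}(\nu_tV)$. So the drift $V$ carries the uniform law to $\nu$.

Let $k\to\infty$ along values for which $\cos(kx)$ is $1$-periodic. Define

$$\alpha_i=\sqrt{2V_i},\qquad z_i=kx_i-\tfrac12k^2t,\qquad e=k^{-1/2}\,\nabla\sum_{i=1}^d\alpha_i\sin z_i .$$

Then $e_i=k^{1/2}\alpha_i\cos z_i+O(k^{-1/2})$. By (5.12), $\|\mathbf s_\theta\|_{\gamma,\infty}\le Ck^{1/2-\gamma}\to0$.

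Let $\mathcal A=\partial_t+\frac12\Delta$. For smooth $\psi$, let $\phi$ solve the backward equation $\mathcal A\phi+V\cdot\nabla\phi=0$ with $\phi(S)=\psi$. Let $g$ be a trigonometric polynomial with $\frac12(g''-g')(z)=\sin2z-\cos2z$. Define the correctors

$$\phi_1=k^{-3/2}\sum_i\alpha_i\,\partial_i\phi\,(\cos z_i+\sin z_i),\qquad\phi_2=k^{-2}\sum_iV_i\,\partial_i\phi\;g(z_i).$$

Note that $\mathcal A(\cos z_i+\sin z_i)=-k^2\cos z_i$. Up to errors that are uniformly $O(k^{-1/2})$, we have

$$\begin{aligned}\mathcal A\phi_1&=-e\cdot\nabla\phi, & e\cdot\nabla\phi_1&=\sum_iV_i\,\partial_i\phi\,(1+\cos2z_i-\sin2z_i),\\ e\cdot\nabla\phi_2&=0, & \mathcal A\phi_2&=\sum_iV_i\,\partial_i\phi\,(\sin2z_i-\cos2z_i).\end{aligned}$$

Adding these identities gives $(\mathcal A+e\cdot\nabla)(\phi+\phi_1+\phi_2)=O(k^{-1/2})$. Itô's formula along the sampler now yields

$$\int\psi\,dm_g=\int\phi(0,x)\,dx+O(k^{-1/2})=\int\psi\,d\nu+O(k^{-1/2}).$$

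Thus $m_g\to\nu$ weakly, and hence in $\mathbf d_1$.

**Proof of (b).** Let $g$ be any smooth, positive, even density on $\mathbb T^1$. Choose a smooth $\vartheta:\mathbb R\to[0,1]$ with $\vartheta=0$ on $(-\infty,0]$ and $\vartheta(1)=1$. Put

$$g_t=1+\vartheta(t)(g-1),\qquad v(t,x)=\frac1{g_t(x)}\int_0^x\big(\tfrac12g_t''-\partial_tg_t\big)\,dy .$$

The field $v$ is periodic and odd, so it is the derivative of a periodic function. It vanishes for $t\le0$, and $g_t$ solves the Fokker–Planck equation with drift $v$.

For large integers $k$, define

$$e(t,x)=\big(k\,v(1-k^2(S-t),\,kx_1),\ 0,\dots,0\big).$$

By parabolic scaling, $m_g$ has density $g(kx_1)$. So $\mathrm{TV}(\pi,m_g)=\frac12\int|g-1|$ for every $k$. On the other hand, (5.12) with $\tau=k^{-2}$ gives $\|\mathbf s_\theta\|_{\gamma,p}\le Ck^{1-\gamma-2/p}\to0$. Since $\frac12\int|g-1|$ can be arbitrarily close to $1$, a diagonal argument completes the proof. $\square$

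## 6 Discussion: weak norms and UQ for generative modeling

### 6.1 How much regularization gains

Theorems 3.2 and 3.5 quantify the regularization mechanism emphasized in [1]. Compared with a path-space argument, it gains exactly half a spatial derivative, and this requires exactly four moments of the error. The failure beyond order $-1/2$ is macroscopic and occurs for gradient fields. Neither a weaker metric on distributions nor an energy parametrization of the score removes it. In particular, the very weak norms in which empirical measures converge at dimension-free rates cannot, by themselves, certify a score.

### 6.2 Computable bounds

At $p=4$, the quantity $\mathcal M_4(\mathbf s_\theta-\mathbf v;u)^4$ in Corollary 3.4 has an unbiased Monte Carlo estimator from held-out data. Indeed, $|\mathbb EU|^4=\mathbb E[(U_1\cdot U_2)(U_3\cdot U_4)]$ for independent copies $U_i$ of a random vector $U$, so four independent perturbations of one noised sample suffice. Likewise, the bracket in (3.2) can be evaluated by simulating the reference model alone.

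### 6.3 Limitations

The constant in (3.4) is universal, but the range of averaging variances is $s/\kappa$, and $\kappa$ can depend on the data. The pair $(\gamma,p)$ is optimal, but we have not determined the best summability index in (2.2). Finally, whether the errors of trained networks are much smaller in the weak norm than in $L^2$ is an empirical question that we do not address.

## A Technical results

### A.1 Projections onto the present state

We use the notation from the proof of Theorem 3.1.

**Lemma A.1.** *Let $2\le r\le4$.*

*(a) For every $\xi\in L^r$, the sequence $U_m=\Pi_m\xi$ satisfies $[U]_r\le C\|\xi\|_r$.*

*(b) Let $U^l$ be finitely many sequences. Let $\mathcal K_l$ be intervals of indices such that each index lies in at most three of them. Then $\big[\sum_l1_{\mathcal K_l}U^l\big]_r^r\le C\sum_l[U^l]_r^r$.*

*Proof.* (a) Let $M_m=\mathbb E[\xi\mid\mathcal F_{t_m}]$, so that $U_m=\mathbb E[M_m\mid\mathcal G_m]$. Then $|U_m|\le\mathbb E[\max_k|M_k|\mid\mathcal G_m]$. Two applications of Doob's inequality bound the maximum of $|U|$.

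For $m<m'$, put $V=U_m+M_{m'}-M_m$. Then $\mathbb E[V\mid\mathcal G_{m'}]=U_{m'}$, and $U_m$ is orthogonal to $M_{m'}-M_m$. Hence

$$\mathbb E(V-U_{m'})^2=\mathbb EU_m^2-\mathbb EU_{m'}^2+\mathbb EM_{m'}^2-\mathbb EM_m^2 .$$

Along an increasing sequence of indices, the right-hand sides telescope to at most $\mathbb E\xi^2$. Since $U_{m'}-U_m=(U_{m'}-V)+(M_{m'}-M_m)$, we get

$$\sum_i\mathbb E|U_{m_{i+1}}-U_{m_i}|^2\le4\,\mathbb E\xi^2 .$$

So the linear map $\xi\mapsto(U_{m_{i+1}}-U_{m_i})_i$ has norm at most $2$ from $L^2$ to $L^2(\ell^2)$. It also has norm at most $2$ from $L^\infty$ to $L^\infty(\ell^\infty)$. The Riesz–Thorin theorem gives the bound for $r$.

(b) Multiplying $U^l$ by $1_{\mathcal K_l}$ creates at most two new increments along any sequence of indices, each bounded by $\max|U^l|$. Every value and every increment of the sum has at most six nonzero terms. The claim follows by convexity. $\square$

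### A.2 Integration by parts

**Lemma A.2.** *Let $v$ be an adapted, absolutely continuous, $\mathbb R^d$-valued process on $[0,t]$, with $v_0=v_t=0$ and $\mathbb E\int_0^t|\dot v_r|^2dr<\infty$. With $(\nabla b)_{ij}=\partial_jb_i$,*

$$\mathbb E\Big[\int_0^t\big(\dot v_r-\nabla b(r,X_r)v_r\big)\cdot dB_r\ \Big|\ X_t\Big]=0.$$

*Proof.* Let $\psi\in C_b^\infty$, and let $\phi$ solve the Kolmogorov backward equation $\partial_r\phi+\frac12\Delta\phi+b\cdot\nabla\phi=0$ with $\phi(t)=\psi$. Its spatial derivatives are bounded. For $U_r=\nabla\phi(r,X_r)$, Itô's formula gives

$$\psi(X_t)=\phi(0,X_0)+\int_0^tU_r\cdot dB_r,\qquad dU_r=-(\nabla b)^{\top}U_r\,dr+\nabla^2\phi\,dB_r .$$

By Itô's isometry and the product rule,

$$\mathbb E\Big[\psi(X_t)\int_0^t(\dot v-\nabla b\,v)\cdot dB\Big]=\mathbb E\int_0^tU\cdot(\dot v-\nabla b\,v)\,dr=\mathbb E[U_t\cdot v_t-U_0\cdot v_0]=0.\qquad\square$$

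### A.3 Average regularity of the true score

**Lemma A.3.** *Let $q\ge4$. Condition (3.3) always holds with $\kappa=d+2q+1$. On $\mathbb R^d$, it also holds with $\kappa=C(q+\log\mathsf N)$ if the support of $\pi$ is covered by $\mathsf N$ balls of radius $\sqrt\epsilon$, and with $\kappa=2$ if $\pi$ is log-concave.*

*Proof.* Differentiating the heat kernel gives

$$s\,\nabla\mathbf s(s,Y_s)=s^{-1}\operatorname{Cov}(\tilde B_s\mid Y_s)-\mathrm{Id}.$$

The norm of the right side is at most $1+\mathbb E[|\tilde B_s|^2/s\mid Y_s]$. A $\chi^2_d$ variable has $L^q$ norm at most $d+2q$, which proves the first claim.

For the second claim, let $z(y)$ be a center of the cover nearest to $y$, and put $z_0=z(Y_0)$. The covariance above equals $\operatorname{Cov}(Y_0\mid Y_s)$, whose norm is at most $\mathbb E[|Y_0-z(Y_s)|^2\mid Y_s]$. If $z(Y_s)=z$ and $|z-z_0|\ge R\ge4\sqrt s$, then the component of $\tilde B_s$ along $z-z_0$ is at least $R/4$. A union bound gives

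$$\mathbb P(|z(Y_s)-z_0|\ge R)\le\mathsf N\exp\big(-R^2/(32s)\big).$$

Integrating this tail proves the claim.

If $\pi$ is log-concave, so is $\eta_s$. Then $-\mathrm{Id}\preceq s\,\nabla\mathbf s\preceq0$. $\square$
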